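\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}

\begin{document}

\title{An Exact Effective Sample Size for the Sen and Other Rank-Dependent Poverty Indices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Sen-Shorrocks-Thon (SST) index is the mean of a U-statistic, while the known estimators of the Sen index are biased. Bias decides what can be learned when poverty is averaged over many small areas, because it does not cancel.

We show that the least worst-case bias of an estimator of the Sen index from $n$ incomes is exactly $\tan(\pi/4n)/(8n)$, and we give an estimator attaining it. We then prove a general law for rank-dependent indices. Up to an explicit remainder, $K$ areas with $n$ incomes each are worth infinitely many areas with $m$ incomes each, where
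\[
(n+m)\log(1+m/n)+(n-m)\log(1-m/n)=\log K,
\]
and $m=n$ once $K\ge4^n$. The number $m$ does not depend on the index. The law gives the minimax risk and the length of the shortest valid confidence interval with their exact constants. For the Sen index the risk is asymptotic to $\pi/(32m^2)$ whenever $K$ grows faster than $n\log^2n$.

Finally, we determine the order of the least bias of every index that, like Sen's, multiplies the headcount ratio by a functional of the incomes of the poor.
\end{abstract}

\noindent\textbf{Keywords:} Minimax bias; Polynomial approximation; Sen index; Sen-Shorrocks-Thon index; Small areas; U-statistics.

\section{Introduction}

Poverty is often measured for districts, villages and other small groups, each represented by a few households (Molina and Rao, 2010). When such estimates are averaged, their sampling errors cancel and their biases remain. Small-sample bias is therefore a practical concern for distribution-sensitive indices (De Nicol\`o et al., 2021).

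Sen (1976) weighted each poverty gap by the person's rank among the poor, and Kakwani (1980) extended this to a family of indices. Thon (1979) and Shorrocks (1995) used the rank in the whole population, which gives the SST index. Bishop et al.\ (1997) and Davidson (2009) developed large-sample inference for the Sen index. Sreelakshmi et al.\ (2026) set out to place both indices within the theory of U-statistics, in order to reduce bias and improve confidence intervals. For the SST index they found an unbiased estimator of degree two. For the Sen index they obtained a ratio of U-statistics, which is only asymptotically unbiased. This raises two questions. How close can the Sen index come to having a kernel? And how accurately can an index without a kernel be estimated from many small samples?

The link between bias and polynomial approximation goes back to Halmos (1946), and was used for entropy by Paninski (2003). Estimating an approximating polynomial without bias, and matching the moments of two priors, is now a standard route to minimax rates (Lepski et al., 1999; Jiao et al., 2015; Wu and Yang, 2016). For $K$ binomial samples of size $n$, Tian et al.\ (2017) and Vinayak et al.\ (2019) found the rates $1/n$ and $(n\log K)^{-1/2}$ for estimating the distribution of the parameters, in different ranges of $K$. Lee and Kennedy (2026) study smooth populations. Polyanskiy and Wu (2021) characterize the risk for averages of this kind by a $\chi^2$ modulus of continuity. All these results are sharp up to constant factors. Cai and Low (2011) obtained an exact constant for one functional, the average absolute value of bounded normal means. We know of no earlier result giving exact constants for a general functional, or covering the passage between the two binomial regimes.

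This paper answers both questions. Theorem~\ref{t1} gives the least bias of the Sen index in closed form for every $n$. Our main result, Theorem~\ref{t3}, shows that the risk over $K$ areas is the least bias at an effective sample size $m(n,K)$. It is non-asymptotic, loses no constant factor in its leading term, and holds for every continuous rank-dependent index. The proof moves the multinomial parameter into complex space. There the variance of an unbiased estimator and the likelihood ratio of two moment-matched priors are governed by the same inequality, which is why the upper and lower bounds meet.

Section 2 treats the Sen index and Section 3 treats general indices. Section 4 compares estimators, Section 5 illustrates the general law, and Section 6 concludes. The longer proofs are in the Appendix.

\section{Inference for the Sen index}

Let the income $X\ge0$ have distribution function $F$, and call a person poor if $X\le z$. Write
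\[
H=F(z),\qquad G=(1-X/z)_+,\qquad s(t)=P(G>t)
\]
for the headcount ratio, the poverty gap and the survival function of the gap. The Sen index is
\begin{equation}\label{sen}
S=\int_0^1\Big(2s(t)-\frac{s(t)^2}{H}\Big)dt=\E G+HD,\qquad
D=\int_0^1\frac{s(t)}{H}\Big(1-\frac{s(t)}{H}\Big)dt,
\end{equation}
with $S=0$ if $H=0$. For continuous $F$ this is the definition used by Davidson (2009) and Sreelakshmi et al.\ (2026). The quantity $D$ is half the expected absolute difference between the gaps of two independent poor persons, and $0\le D\le1/4$.

\subsection{Estimator with the least bias}

For an index $T$ and a random sample $X_1,\dots,X_n$ from $F$, define
\[
b_n(T)=\inf_h\sup_F|\E_Fh(X_1,\dots,X_n)-T(F)|,
\]
where $h$ is bounded and measurable. Thus $b_n(T)$ is the distance from $T$ to the parameters that have a kernel of degree $n$.

Let $\mathcal T_k$ be the Chebyshev polynomial of degree $k\ge1$, let $x_k=\cos(\pi/2k)$ be its largest zero, and put
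\[
\varphi_k(x)=-\frac1k\tan\Big(\frac{\pi}{4k}\Big)\,\mathcal T_k\big(x_k-(1+x_k)x\big)=\sum_{j=1}^kc_{kj}x^j .
\]
Since $\mathcal T_k'(x_k)=k/\sin(\pi/2k)$, we have $c_{k1}=1$. This is the extremal polynomial of a classical problem of Schur (1919).

Let $q$ be the number of poor in the sample and $g_1,\dots,g_q$ their gaps. Put $D_q=\sum_{i<j}|g_i-g_j|/\{q(q-1)\}$, with $D_q=0$ for $q\le1$. Writing $(q)_j$ for the falling factorial, we define for $1\le k\le n$
\begin{equation}\label{est}
\widehat S_k=\frac1n\sum_{i=1}^qg_i+\frac{q}{8n}-\Big(D_q-\frac18\Big)\sum_{j=2}^kc_{kj}\frac{(q)_j}{(n)_j}.
\end{equation}

\begin{theorem}\label{t1}
For every $n\ge1$,
\[
b_n(S)=\frac{1}{8n}\tan\frac{\pi}{4n}.
\]
The worst-case bias of $\widehat S_k$ equals $b_k(S)$. In particular, the Sen index has no kernel of any degree.
\end{theorem}

\begin{proof}
The last sum in \eqref{est} vanishes for $q\le1$ and has mean $\varphi_k(H)-H$. Also $\E(D_q\mid q)=D$ for $q\ge2$. Hence
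\[
\E\widehat S_k-S=-\varphi_k(H)\,(D-1/8),
\]
and the supremum of its absolute value is $\tan(\pi/4k)/(8k)$.

For the lower bound, let $F$ put masses $1-p_1-p_2$, $p_1$ and $p_2$ at $2z$, $z$ and $0$. Then $S=p_2+p_1p_2/(p_1+p_2)$, while the mean of any estimator is a polynomial $P(p_1,p_2)$ of degree at most $n$. Put $e=S-P$ and
\[
\varphi(x)=4e(x/2,x/2)-2e(x,0)-2e(0,x),\qquad0\le x\le1 .
\]
In this combination $S$ contributes $x$, and the constant and linear terms of $P$ cancel. So $\varphi$ is a polynomial of degree at most $n$ with $\varphi(0)=0$, $\varphi'(0)=1$ and $\max|\varphi|\le8\sup|e|$.

The polynomial $\varphi_n$ attains its maximum modulus on $[0,1]$ with alternating signs at $n$ points of $(0,1]$. If $\max|\varphi|<\max|\varphi_n|$, then $\varphi_n-\varphi$ is a non-zero polynomial with $n-1$ zeros in $(0,1)$ and a double zero at $0$. This is impossible, so $8\sup|e|\ge\tan(\pi/4n)/n$.
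\end{proof}

\subsection{Estimation and confidence intervals over many areas}

Suppose that $K$ areas have arbitrary income distributions $F_1,\dots,F_K$, and that independent samples of size $n$ are drawn from them. The target is the average $\theta=K^{-1}\sum_aT(F_a)$. Its minimax risk is
\[
R_{n,K}(T)=\inf_{\widehat\theta}\ \sup_{F_1,\dots,F_K}\E|\widehat\theta-\theta| ,
\]
where $\widehat\theta$ may use all the data in any way. Fix $0<\alpha<1/2$. Let $L_{n,K}(T)$ be the infimum of the lengths of fixed-length intervals that cover $\theta$ with probability at least $1-\alpha$ for all $F_1,\dots,F_K$.

We define the \emph{effective sample size} $m=m(n,K)$ as the root in $[0,n]$ of
\begin{equation}\label{m}
(n+m)\log\Big(1+\frac mn\Big)+(n-m)\log\Big(1-\frac mn\Big)=\log K
\end{equation}
if $K<4^n$, and as $m=n$ otherwise. The left side of \eqref{m} equals $n\sum_{j\ge1}(m/n)^{2j}/\{j(2j-1)\}$, which lies between $m^2/n$ and $(m^2/n)\log4$. Therefore
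\begin{equation}\label{mb}
\sqrt n\le m\le\sqrt{n\log K}\qquad(K\ge4),
\end{equation}
and $m\sim\sqrt{n\log K}$ when $\log K=o(n)$.

\begin{theorem}\label{t2}
As $n,K\to\infty$ at any relative rate, both $R_{n,K}(S)$ and $L_{n,K}(S)/2$ equal
\[
\{1+o(1)\}\frac{\pi}{32\,m(n,K)^2}+O\big((nK)^{-1/2}\big).
\]
This is attained by the average of $\widehat S_k$ over the areas, with $k=\lfloor\{1-(\log K)^{-1/2}\}m\rfloor$, and by an interval centred at that average.
\end{theorem}

The first term dominates when $K/(n\log^2n)\to\infty$. The risk is then asymptotic to $\pi/(32n\log K)$ as long as $\log K=o(n)$. It reaches its floor $\pi/(32n^2)$ at $K=4^n$, and further areas do not lower it to first order. Theorem~\ref{t2} is a special case of the results in the next section.

\section{Inference for the SST and other indices}

\subsection{The effective sample size law}

Let $\Delta_d$ be the set of probability vectors of length $d\ge2$, and let $\Psi$ be continuous on $\Delta_d$. We treat two models together.
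\begin{itemize}
\item[(a)] \emph{Grouped data.} We observe the counts in $d$ income classes with probabilities $p$, and $T=\Psi(p)$.
\item[(b)] \emph{Rank-dependent indices.} We observe the incomes, $F$ is unrestricted, $d=3$, and
\[
T(F)=\int_0^1\Psi(p(t))\,dt,\qquad p(t)=(p_0,p_1,p_2)(t)=\big(1-H,\;H-s(t),\;s(t)\big).
\]
\end{itemize}
In model (b), $\Psi=p_2+p_1p_2/(p_1+p_2)$ gives the Sen index and $\Psi=2p_2-p_2^2$ gives the SST index. Further examples are in Section 5.

Let $E_j$ be the error of the best uniform approximation of $\Psi$ on $\Delta_d$ by polynomials of degree at most $j$, and let $P_j$ attain it. A polynomial $P$ of degree at most $n$ has an unbiased estimator $\widehat P(N)$ based on multinomial counts $N$. It is obtained by replacing each monomial $\prod p_i^{a_i}$ by $\prod(N_i)_{a_i}/(n)_{\sum a_i}$. In model (b) we use $\int_0^1\widehat P(N(t))\,dt$, where $N(t)$ counts the observations in the three classes that define $p(t)$.

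Model (b) reduces to model (a). The bias and standard deviation of the integrated estimator are at most the worst-case ones in model (a), by Minkowski's inequality. Conversely, model (a) is the submodel of (b) in which incomes take the values $2z$, $z$ and $0$. In particular, in both models,
\[
b_j(T)=E_j .
\]
The three atoms can be replaced by uniform laws on short intervals, which keeps the counts sufficient and changes $T$ by an arbitrarily small amount. So Theorems~\ref{t1}--\ref{t4} also hold when $F$ is required to be continuous.

\begin{theorem}\label{t3}
Let $n\ge1$, $K\ge4$ and $0<\varepsilon\le1/2$, and suppose that $\delta=(5/\varepsilon)^{d-1}K^{-\varepsilon}\le1$. With $m=m(n,K)$, put
\[
k=\lfloor(1-\varepsilon)m\rfloor,\qquad M=\min\{n,\ \lceil(1+\varepsilon)m\rceil+\lceil\varepsilon m\rceil\},\qquad j_0=\lfloor\sqrt n/2\rfloor,
\]
\[
r=\frac{2^{d/2}}{\sqrt{nK}}\sum_{j=0}^{j_0}E_j+\delta^{1/3}E_{j_0}.
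\]
Then, for every continuous $\Psi$ and in both models,
\begin{gather*}
E_M-38r\ \le\ R_{n,K}(T)\ \le\ E_k+24r,\\
E_M-C_\alpha r\ \le\ \tfrac12L_{n,K}(T)\ \le\ E_k+24r/\sqrt\alpha,
\end{gather*}
where $C_\alpha$ depends only on $\alpha$. The upper bounds are attained by the average $\widehat\theta_k$ over the areas of the unbiased estimators of $P_k$, and by the interval $\widehat\theta_k\pm(E_k+24r/\sqrt\alpha)$.
\end{theorem}

No smoothness of $\Psi$ is assumed. Since $\varepsilon$ may tend to zero as $K$ grows, the degrees $k$ and $M$ can both be made asymptotic to $m$. For fixed $n$, the lower bound and the average of the estimators of $P_n$ show that $R_{n,K}(T)\to b_n(T)$ as $K\to\infty$. The next theorem is therefore the precise form of the statement that $K$ areas of size $n$ are worth infinitely many areas of size $m$.

\begin{theorem}\label{t4}
Fix $d$ and $\Psi$, and suppose that $b_j(T)\sim cj^{-\gamma}$ for some $c,\gamma>0$. As $n,K\to\infty$ at any relative rate, both $R_{n,K}(T)$ and $L_{n,K}(T)/2$ equal
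\[
\{1+o(1)\}\,c\,m(n,K)^{-\gamma}+O\Big((nK)^{-1/2}\sum_{j\le\sqrt n}E_j\Big).
\]
\end{theorem}

\begin{proof}
Take $\varepsilon=(\log K)^{-1/2}$ in Theorem~\ref{t3}. By \eqref{mb}, $m\to\infty$, so $k\sim M\sim m$. By \eqref{mb} again, $E_{j_0}=O\{(\log K)^{\gamma/2}m^{-\gamma}\}$. Finally, $\delta^{1/3}(\log K)^{\gamma/2}\to0$.
\end{proof}

Unequal samples cause no new difficulty. Suppose that area $a$ has sample size $n_a$ and weight $\omega_a\ge0$ in $\theta$, and compute $k_a$, $M_a$ and $r_a$ from $(n_a,K)$. The proof of Theorem~\ref{t3} chooses the polynomial and the priors separately for each area. It therefore gives the same inequalities with $E_k$, $E_M$ and $r$ replaced by $\sum\omega_aE_{k_a}$, $\sum\omega_aE_{M_a}$ and $(K\sum\omega_a^2r_a^2)^{1/2}$.

\subsection{Indices normalized within the poor}

The order $n^{-2}$ in Theorem~\ref{t1} comes from ranking people among the poor alone. Let $\Phi$ be any bounded functional of the gap distribution $Q$ of the poor, not necessarily rank-dependent. Consider the index $T=H\,\Phi(Q)$, with $T=0$ if $H=0$. Let $b_k(\Phi)$ be the least bias for $\Phi(Q)$ from $k$ draws from $Q$.

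\begin{theorem}\label{t5}
There is an absolute constant $C$ such that, for every bounded $\Phi$ and every $n\ge1$,
\[
\frac1{45\,n^2}\max_{1\le k\le n}k^2b_k(\Phi)\ \le\ b_n(H\Phi)\ \le\ \frac C{n^2}\max_{1\le k\le n}k^2b_k(\Phi).
\]
\end{theorem}

Thus an index of this form can have bias $o(n^{-2})$ only if $b_1(\Phi)=0$, in which case it is additive over individuals. The SST index escapes the bound because it is not of this form.

\section{Comparison of estimators}

The biases of the existing estimators of the Sen index can be computed exactly, so we do not use simulation. Let $\bar g$ be the mean gap of the sampled poor. The ratio estimator of Sreelakshmi et al.\ (2026) equals $(q-1)(\bar g+D_q)/(n-1)$, and that of Davidson (2009) equals $\{q\bar g+(q-1)D_q\}/n$. We set both to zero when $q=0$. Conditioning on $q$ gives the biases
\[
-\frac SH\cdot\frac{1-H-(1-H)^n}{n-1}\qquad\text{and}\qquad-D\,\frac{1-(1-H)^n}{n}.
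\]
Their worst-case sizes are $n^{-n/(n-1)}$ and $1/(4n)$. Table~\ref{tab} compares them with the least possible value.

\begin{table}[h]
\centering
\caption{Worst-case bias for the Sen index ($\times10^{-2}$)}\label{tab}
\begin{tabular}{|c|c|c|c|}\hline
$n$&Ratio estimator&Davidson estimator&Least possible\\\hline
20&4.271&1.250&0.0246\\
40&2.274&0.625&0.0061\\
60&1.555&0.417&0.0027\\
80&1.183&0.313&0.0015\\
100&0.955&0.250&0.0010\\\hline
\end{tabular}
\end{table}

Averages of the existing estimators thus have worst-case error of order at least $1/n$, however many areas there are. The last column is not a recommendation to use $\widehat S_n$ on a single sample, where its variance can be very large. Theorem~\ref{t2} says how much of the gain can be realized with $K$ areas.

\section{Illustration}

We apply the results to three further families. We use the theorem of Bernstein (1938): if $\gamma>0$ is not an even integer, the error of best approximation of $|x|^\gamma$ on $[-1,1]$ in degree $j$ is asymptotic to $\beta_\gamma j^{-\gamma}$, with $\beta_\gamma>0$. In particular, $\beta_1=0.28016\ldots$ (Varga and Carpenter, 1985).

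\emph{Generalized SST indices.} Let $\Psi=1-(1-p_2)^\kappa$ with $\kappa>1$. For integer $\kappa$, including the SST index, there is a kernel and the risk is $O((nK)^{-1/2})$. For other $\kappa$, the substitution $1-p_2=x^2$ gives $E_j\sim\beta_{2\kappa}(2j)^{-2\kappa}$. Hence
\[
R_{n,K}=\{1+o(1)\}\beta_{2\kappa}(2m)^{-2\kappa}+O((nK)^{-1/2}).
\]

\emph{The mean gap of the poorer half.} Here $\Psi=\min(2p_2,1)=p_2+\frac12-|p_2-\frac12|$, so $E_j\sim\beta_1/(2j)$. Hence $R_{n,K}\sim\beta_1/(2m)$ whenever $K/(\log K\log^2n)\to\infty$.

\emph{Kakwani indices.} The index of order $\kappa>0$ is $H\Phi$, where $\Phi=\int_0^1[1-\{1-s(t)/H\}^{\kappa+1}]\,dt$. Here $b_1(\Phi)>0$ and $b_k(\Phi)=O(k^{-2-2\kappa})$, so Theorem~\ref{t5} shows that the least bias is of exact order $n^{-2}$. By Theorem~\ref{t3}, the risk is of exact order $m^{-2}$ when $K/(n\log^2n)\to\infty$.

For a survey of 700 districts, \eqref{m} gives $m\approx11$ with 20 households per district and $m\approx25$ with 100. These figures are only a guide to the choice of degree, since we have not optimized the constants in the remainder $r$.

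\section{Conclusion}

The Sen index lies at distance exactly $\tan(\pi/4n)/(8n)$ from the means of U-statistics of degree $n$. For any rank-dependent index, this distance, evaluated at the effective sample size \eqref{m}, determines the best estimator and the shortest confidence interval for an average over many small areas.

Our results assume simple random sampling within areas and a known poverty line. The effective sample size law does not cover ratios of rank-dependent integrals, such as the Gini index. These cases remain open.

\section{Appendix}

Write $\|\cdot\|$ for the supremum norm on $\Delta_d$. For $u\ge0$ let
\[
\Omega_u=\Big\{w\in\C^d:\ \sum w_i=1,\ \sum|w_i|\le\cosh u\Big\}.
\]
For $m<n$, the left side of \eqref{m} is the maximum over $u$ of $2mu-2n\log\cosh u$. Hence
\begin{equation}\label{key}
e^{2mu}\le K\cosh^{2n}u\quad\text{for all }u\ge0,
\end{equation}
with equality at $u=\operatorname{artanh}(m/n)$. If $m=n$, then \eqref{key} holds because $K\ge4^n$.

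The first lemma is the known growth bound for the simplex (Lundin, 1985; Baran, 1988). We include its short proof. For a vector $x$, write $x^2=(x_1^2,\dots,x_d^2)$.

\begin{lemma}\label{l1}
If $P$ has degree at most $k$, then $|P|\le e^{ku}\|P\|$ on $\Omega_u$.
\end{lemma}

\begin{proof}
Let $\sum w_i=1$ and $\sum|w_i|=\cosh u$ with $u>0$. Write $w=x^2$, where $x=a+ib$ with $a,b$ real. Then $a\cdot b=0$, $|a|=\cosh(u/2)$ and $|b|=\sinh(u/2)$. So $x=e\cos t+e'\sin t$ at $t=iu/2$, for orthonormal real vectors $e,e'$. The function $t\mapsto P((e\cos t+e'\sin t)^2)$ is a trigonometric polynomial of degree at most $2k$, bounded by $\|P\|$ for real $t$. By the maximum principle it is bounded by $e^{2k|\operatorname{Im}t|}\|P\|$ for complex $t$.
\end{proof}

The next lemma uses the Gaussian representation of tensor norms of Bargmann (1961). For Chebyshev polynomials with $d=2$, Vinayak et al.\ (2019) bound the estimator by $(n+1)e^{k^2/n}$. We need the exact exponent and no factor growing with $n$.

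\begin{lemma}\label{l2}
Let $P$ be a real polynomial of degree at most $k$, and let $p\in\Delta_d$.
\begin{itemize}
\item[(i)] If $k\le\tau\,m(n,K)$ with $0<\tau<1$, then $\E_p\widehat P^2\le K^\tau(1-\tau)^{1-d}\|P\|^2$.
\item[(ii)] If $k\ge1$ and $4k^2\le n$, then $\operatorname{Var}_p\widehat P\le2^{d+2}k^2\|P\|^2/n$.
\end{itemize}
\end{lemma}

\begin{proof}
The estimator $\widehat P$ is a U-statistic of degree $k$. Let $f_j$ be $\binom kj$ times the $j$th completely degenerate component of its kernel at $p$, with $f_0=P(p)$. By Hoeffding (1948),
\begin{equation}\label{hoef}
\E_p\widehat P^2=\sum_{j=0}^k\binom nj^{-1}\|f_j\|^2_{L^2(p^{\otimes j})}.
\end{equation}
Let $e_1,\dots,e_{d'}$ be an orthonormal basis of the centred real functions in $L^2(p)$, so that $d'\le d-1$. Let $\zeta=\sum\zeta_le_l$, where the $\zeta_l$ are independent circular complex normal variables with $\E|\zeta_l|^2=1$. Let $\Gamma$ be an independent gamma variable with shape $n+1$ and unit scale. Put
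\[
w_i=p_i\{1+\Gamma^{-1/2}\zeta(i)\}.
\]
Then $\sum w_i=1$ and $P(w)=\sum_j\Gamma^{-j/2}\int f_j\,\zeta^{\otimes j}\,dp^{\otimes j}$. The integrals are orthogonal, and the $j$th has mean squared modulus $j!\,\|f_j\|^2_{L^2(p^{\otimes j})}$. Since $\E\Gamma^{-j}=(n-j)!/n!$, comparison with \eqref{hoef} gives the identity
\[
\E_p\widehat P^2=\E|P(w)|^2 .
\]
Define $u\ge0$ by $\cosh u=\sum|w_i|$. By the Cauchy--Schwarz inequality,
\[
\cosh^2u\le1+\Gamma^{-1}\sum|\zeta_l|^2=:1/B,
\]
where $B$ has the beta distribution with parameters $n+1$ and $d'$, and $B=1$ if $d'=0$. Lemma~\ref{l1} and \eqref{key} give $|P(w)|^2\le K^\tau B^{-\tau n}\|P\|^2$. Part (i) follows from
\[
\E B^{-\tau n}=\prod_{i=1}^{d'}\frac{n+i}{n+i-\tau n}\le(1-\tau)^{1-d}.
\]

For (ii), take the sample size $n_0=4k^2$. By \eqref{mb}, $m(n_0,4)\ge2k$, so part (i) with $\tau=1/2$ bounds the variance at $n_0$ by $2^d\|P\|^2$. By \eqref{hoef}, $n\operatorname{Var}_p\widehat P$ does not increase with $n$.
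\end{proof}

The third lemma is an approximation theorem of Bernstein--Walsh type, whose constant depends on the degrees only through their ratio. The kernel in its proof is of de la Vall\'ee Poussin type. See Dai and Xu (2013) for the standard facts on reproducing kernels of the sphere.

\begin{lemma}\label{l3}
Let $u>0$, let $A,\ell\ge1$ be integers, and put $\Lambda=(1+2A/\ell)^{(d-1)/2}$. If $f$ is a complex polynomial with $|f|\le1$ on $\Omega_u$, there is a polynomial $P$ of degree at most $A+\ell$ with $\|f-P\|\le2\Lambda/\sinh(Au)$.
\end{lemma}

\begin{proof}
\emph{Step 1: the circle.} Let $\psi(t)=\sum c_je^{ijt}$ be a trigonometric polynomial with $|\psi|\le1$ on the lines $\operatorname{Im}t=\pm v$. Let $\Theta$ be its uniform distance on the real line from the trigonometric polynomials of degree less than $J$. We claim that $\Theta\le1/\sinh(Jv)$.

The sequences $e^{-Jv}e^{-v|j\mp J|}$ are the Fourier coefficients of two modulated Poisson kernels, each of $L^1$ norm $e^{-Jv}$. Convolve $\psi(t\mp iv)$ with them, respectively, and add. The resulting function $\psi_1$ satisfies $|\psi_1|\le2e^{-Jv}$, and for $|j|\ge J$ its coefficients are $c_j(1+e^{-2Jv}e^{-2v|j|})$. So, up to a polynomial of degree less than $J$, we have $\psi=\psi_1-e^{-2Jv}\psi_2$, where $\psi_2$ is the convolution of $\psi$ with a Poisson kernel. Such a convolution does not increase $\Theta$. Thus $\Theta\le2e^{-Jv}+e^{-2Jv}\Theta$, which is the claim.

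\emph{Step 2: the sphere.} Give the unit sphere of $\mathbb R^d$ its uniform probability measure. Let $Z_j(x\cdot y)$ be the reproducing kernel of the polynomials of degree at most $j$ on it. Then
\[
Z_j(1)=\int Z_j(x\cdot y)^2dy=\binom{j+d-1}{d-1}+\binom{j+d-2}{d-1}.
\]
Put $V=Z_{2A+\ell}Z_\ell/Z_\ell(1)$. Integration against $V(x\cdot y)$ reproduces every polynomial of degree at most $2A$, because its product with $Z_\ell(x\cdot y)$ has degree at most $2A+\ell$ in $y$. By the Cauchy--Schwarz inequality,
\[
\int|V(x\cdot y)|\,dy\le\{Z_{2A+\ell}(1)/Z_\ell(1)\}^{1/2}\le\Lambda .
\]
The function $x\mapsto\int V(x\cdot y)f(y^2)\,dy$ is a polynomial of degree at most $2A+2\ell$ and is even in each coordinate. It therefore equals $P(x^2)$ for a polynomial $P$ of degree at most $A+\ell$.

Fix a unit vector $x$, and let $\psi(t)$ be the average of $f((x\cos t+e\sin t)^2)$ over the unit vectors $e$ orthogonal to $x$. This is an even trigonometric polynomial with $\psi(0)=f(x^2)$. If $\operatorname{Im}t=\pm u/2$, the argument of $f$ lies in $\Omega_u$, since $|\cos t|^2+|\sin t|^2=\cosh u$. By Step 1 and symmetrization, there is a polynomial $W$ of degree less than $2A$ with $|\psi(t)-W(\cos t)|\le1/\sinh(Au)$ for real $t$. Now
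\[
P(x^2)=\int V(x\cdot y)\,\psi(\arccos x\cdot y)\,dy,\qquad W(1)=\int V(x\cdot y)\,W(x\cdot y)\,dy .
\]
Hence $|P(x^2)-f(x^2)|\le(\Lambda+1)/\sinh(Au)\le2\Lambda/\sinh(Au)$.
\end{proof}

For $w\in\C^d$ and counts $N$ with sum $n$, put $\mathrm{Mult}_w(N)=n!\prod_iw_i^{N_i}/N_i!$. For a measure $\sigma$ on $\Delta_d$, put $\bar\sigma(N)=\int\mathrm{Mult}_p(N)\,d\sigma(p)$.

\begin{lemma}\label{l4}
In the notation of Theorem~\ref{t3}, let $\sigma$ be a signed measure on $\Delta_d$ of total variation one that annihilates all polynomials of degree at most $M$. There is a probability measure $\rho$ on $\Delta_d$ such that
\[
|\bar\sigma(N)|\le6\sqrt{\delta/K}\ \bar\rho(N)\quad\text{for every }N .
\]
\end{lemma}

\begin{proof}
If $M=n$, then $\bar\sigma=0$. Otherwise $m<n$ and $M=A+\ell$, where $A=\lceil(1+\varepsilon)m\rceil$ and $\ell=\lceil\varepsilon m\rceil$. Take $u=\operatorname{artanh}(m/n)$, so that $e^{2mu}=K\cosh^{2n}u\ge K$.

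Since $1+2A/\ell\le2/\varepsilon+5\le5/\varepsilon$, we have $\Lambda^2\le(5/\varepsilon)^{d-1}$. Since $e^{-2Au}\le1/4$, we have $1/\sinh(Au)\le3e^{-Au}$. By Lemma~\ref{l3}, every polynomial $f$ satisfies
\[
\Big|\int f\,d\sigma\Big|\le6\Lambda e^{-Au}\max_{\Omega_u}|f| .
\]
By the Hahn--Banach and Riesz theorems, there is a complex measure $\sigma'$ on the compact set $\Omega_u$, of total variation at most $6\Lambda e^{-Au}$, that gives every polynomial the same integral as $\sigma$. If $\sigma'=0$, there is nothing to prove.

Let $\pi(w)=(|w_1|,\dots,|w_d|)/\sum|w_i|$, and let $\rho$ be the image under $\pi$ of $|\sigma'|$, normalized to have mass one. On $\Omega_u$ we have $|\mathrm{Mult}_w(N)|\le\cosh^nu\ \mathrm{Mult}_{\pi(w)}(N)$. Therefore
\[
|\bar\sigma(N)|\le6\Lambda e^{-Au}\cosh^nu\ \bar\rho(N)=6\Lambda e^{-(A-m)u}K^{-1/2}\bar\rho(N).
\]
Finally, $e^{-(A-m)u}\le e^{-\varepsilon mu}\le K^{-\varepsilon/2}$.
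\end{proof}

\noindent{\bf Proof of Theorem \ref{t3}.}
By the reduction in Section 3.1, it suffices to consider model (a), with class probabilities $p_a$ and counts $N_a$ in area $a$. By \eqref{mb}, $j_0\le k\le M$.

\emph{The sampling error.} Put $j_{i+1}=\lfloor j_i/2\rfloor$. Up to a constant, $P_{j_0}$ is the sum of the differences $P_{j_i}-P_{j_{i+1}}$ over the $i$ with $j_i\ge1$. Each difference has degree at most $j_i$ and norm at most $2E_{j_{i+1}}$. If $j_{i+1}\ge1$, then $j_i\le6(j_{i+1}-j_{i+2})$, and so
\[
j_iE_{j_{i+1}}\le6\sum_{j_{i+2}<j\le j_{i+1}}E_j .
\]
The remaining term has $j_iE_{j_{i+1}}=E_0$. By Lemma~\ref{l2}(ii), the standard deviation of $\widehat P_{j_0}$ is at most $24\cdot2^{d/2}n^{-1/2}\sum_{j\le j_0}E_j$.

The difference $P_k-P_{j_0}$ has norm at most $2E_{j_0}$. By Lemma~\ref{l2}(i) with $\tau=1-\varepsilon$, its estimator has standard deviation at most $2E_{j_0}\sqrt{K\delta}$. The areas are independent and $\delta\le1$, so
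\begin{equation}\label{xi}
\xi=\widehat\theta_k-\frac1K\sum_aP_k(p_a)\quad\text{satisfies}\quad\E\xi^2\le(24r)^2
\end{equation}
for all $p_1,\dots,p_K$.

\emph{Upper bounds.} We have $|\widehat\theta_k-\theta|\le E_k+|\xi|$. Both upper bounds follow from \eqref{xi}, the second by Chebyshev's inequality.

\emph{Two priors.} The lower bounds are trivial if $E_M=0$. Otherwise, by duality, there is a signed measure $\sigma$ of total variation one that annihilates the polynomials of degree at most $M$ and has $\int\Psi\,d\sigma=E_M$. Take $\rho$ from Lemma~\ref{l4}, put $\eta=\delta^{1/3}$, and define
\[
\Pi^\pm=(1-\eta)(|\sigma|\pm\sigma)+\eta\rho .
\]
These are probability measures, since $\sigma$ has total mass zero. Draw $p_1,\dots,p_K$ independently from $\Pi^+$, or independently from $\Pi^-$.

For one area, the $\chi^2$ divergence between the two laws of the counts is at most
\[
\sum_N\frac{4\bar\sigma(N)^2}{\eta\bar\rho(N)}\le\frac{144\,\delta}{\eta K}.
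\]
The squared Hellinger distance is bounded by the $\chi^2$ divergence and is subadditive over independent coordinates. So the total variation distance between the two laws of all the data is at most $12\sqrt{\delta/\eta}=12\eta$.

Put $\mu^\pm=\int(\Psi-P_k)\,d\Pi^\pm$. As $k\le M$, we have $\mu^+-\mu^-=2(1-\eta)E_M$. Also
\[
\theta-\widehat\theta_k=\frac1K\sum_a(\Psi-P_k)(p_a)-\xi .
\]
The average on the right has mean $\mu^\pm$ and standard deviation at most $E_k/\sqrt K\le r$. By \eqref{xi},
\begin{equation}\label{conc}
\E^\pm|\theta-\widehat\theta_k-\mu^\pm|\le25r .
\end{equation}

\emph{Lower bound for the risk.} Let $\widehat\theta$ have maximum risk $R$. By \eqref{conc}, the statistic $Y=\widehat\theta-\widehat\theta_k$ satisfies $\E^\pm|Y-\mu^\pm|\le R+25r$. On the other hand,
\[
\E^+|Y-\mu^+|+\E^-|Y-\mu^-|\ge(\mu^+-\mu^-)(1-12\eta)\ge2(1-13\eta)E_M .
\]
Since $\eta E_M\le r$, this gives $R\ge E_M-38r$.

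\emph{Lower bound for the length.} Put $\beta=(1-2\alpha)/4$. If $12\eta>\beta$, then $E_M\le12r/\beta$ and the bound is trivial. Otherwise let $I$ be a valid interval, and put $t=25r/\beta$. By \eqref{conc} and Markov's inequality, the interval $I-\widehat\theta_k$ comes within $t$ of $\mu^\pm$ with probability at least $1-\alpha-\beta$ under $\Pi^\pm$. Under $\Pi^+$ it therefore comes within $t$ of both points with probability at least $1-2\alpha-3\beta>0$. On this event its length is at least $2(1-\eta)E_M-2t\ge2E_M-2r-2t$. \qed

\bigskip
\noindent{\bf Proof of Theorem \ref{t2}.}
By Theorem~\ref{t1}, $E_j\sim\pi/(32j^2)$, which is summable. So Theorem~\ref{t4} applies. With $H=p_1+p_2$, the polynomial
\[
P_k=p_2+\frac H8+\frac{H-\varphi_k(H)}{H^2}\Big(p_1p_2-\frac{H^2}8\Big)
\]
has degree at most $k$ and error $b_k(S)$, so it is a best approximation. Since $\int_0^1N_1(t)N_2(t)\,dt=\sum_{i<j}|g_i-g_j|$, its integrated estimator is $\widehat S_k$. \qed

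\bigskip
\noindent{\bf Proof of Theorem \ref{t5}.}
\emph{Lower bound.} Let an estimator of $H\Phi$ have worst-case bias $b$. Fix the income distribution of the non-poor. Conditioning on $q$ shows that the mean of the estimator has the form
\[
f(H)=\sum_{j=0}^nH^ja_j(Q),
\]
where $a_j(Q)$ is the mean of a bounded function of $j$ draws from $Q$. Since $H\Phi$ is linear in $H$, the polynomial
\[
f(H)-2f(H/2)=\sum_j(1-2^{1-j})H^ja_j(Q)
\]
is bounded by $3b$ on $[0,1]$.

By V.~Markov's inequality (Borwein and Erd\'elyi, 1995), a polynomial of degree at most $n$ that is bounded by one on $[0,1]$ has $j$th coefficient at most $2^j\mathcal T_n^{(j)}(1)/j!\le(4n^2)^j/(2j)!$ in modulus. Hence $|a_j|\le6b\,(en/j)^{2j}$ for $j\ge2$. Given $1\le k\le n$, take $H=\{k/(2en)\}^2$. Then
\[
\sum_{j>k}H^j|a_j|\le6b\sum_{j>k}4^{-j}\le b/2 .
\]
So $H^{-1}\sum_{j\le k}H^ja_j(Q)$ is within $3b/(2H)$ of $\Phi(Q)$ for every $Q$. It is the mean of a bounded function of $k$ draws. Therefore $k^2b_k(\Phi)\le6e^2n^2b\le45n^2b$.

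\emph{Upper bound.} Let $A>\max_{1\le k\le n}k^2b_k(\Phi)$, and let $I$ be the largest integer with $2^I\le\max(1,n/2)$. For $0\le i\le I$, choose $\Phi_i$, the mean of a bounded function of $2^i$ draws from $Q$, with $|\Phi-\Phi_i|\le A4^{-i}$.

For $1\le i\le I$, put $k=2^i$ and $\ell=\lfloor n/(2k)\rfloor\ge n/(4k)$. Define the Fej\'er polynomial $J$, of degree $\ell-1$, by
\[
J(\sin^2t)=\Big(\frac{\sin\ell t}{\ell\sin t}\Big)^2 .
\]
It satisfies $J(0)=1$ and $0\le J(x)\le\min\{1,1/(\ell^2x)\}$ on $(0,1]$. Let $\chi_i(x)$ be the probability that a binomial variable with parameters $2k-1$ and $J(x)$ is at least $k$. Then $0\le\chi_i\le\min\{1,(4J)^k\}$, and $1-\chi_i$ is divisible by $(1-J)^k$. So $x\{1-\chi_i(x)\}$ is divisible by $x^k$ and has degree at most $n$.

Now $H^k(\Phi_i-\Phi_{i-1})$ is the mean of a bounded function of $k$ incomes, and each further factor $H$ requires one more income. It follows that
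\[
\widetilde T=H\Phi_0+\sum_{i=1}^IH\{1-\chi_i(H)\}(\Phi_i-\Phi_{i-1})
\]
has a bounded unbiased estimator from $n$ incomes. For $H>0$ put $y_i=4^i/(n^2H)$. Then $\chi_i(H)\le\min\{1,(64y_i)^2\}$, and $2^I>n/4$. Hence
\[
|H\Phi-\widetilde T|\le A4^{-I}+5A\sum_{i=1}^I4^{-i}H\chi_i(H)\le\frac A{n^2}\Big(16+5\sum_{i=1}^I\min\{1/y_i,\,64^2y_i\}\Big).
\]
The $y_i$ form a geometric sequence with ratio four, so the last sum is bounded by an absolute constant. \qed

\end{document}
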